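# The Limits of Choosing a Sparsified Hessian for Entropic-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton methods for entropic-regularized optimal transport (OT) keep the diagonal of the Hessian and a subset of its other entries. The sparse-plus-low-rank (SPLR) method of Wang & Qiu (2025) adds a low-rank term, and its theory permits almost any subset. We ask how well the subset can be chosen, measuring quality by the worst-case contraction factor of an unshifted unit step on the local quadratic model. Without the low-rank term, we give a minimax lower bound for every $n\times m$ instance and every budget. Thresholding a rescaled transport plan meets this bound with fewer than $n+m$ extra entries, and the same guarantee is attainable to any accuracy in polynomial time. With a low-rank term, the problem becomes inapproximable. For all fixed $r\ge1$ and $\delta\in(0,1)$, it is NP-hard to distinguish $n\times n$ instances on which $6n$ entries and a rank-one term give a factor at most $2^{-n}$ from instances on which $n^{2-\delta}$ entries and a rank-$r$ term cannot give a factor below $n^{-\delta}$. This holds even with uniform marginals.

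## 1. Introduction

Optimal transport compares two probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$ through the cheapest coupling under a cost matrix $M$. With an entropic penalty of strength $\eta>0$ (Cuturi, 2013), its dual amounts to minimizing

$$f(x)=\eta\sum_{i,j}T_{ij}-\alpha^Ta-\beta^Tb,\qquad T_{ij}=T_{ij}(x)=e^{(\alpha_i+\beta_j-M_{ij})/\eta},$$

over $x=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{m-1})^T$, with $\beta_m=0$.

The Hessian of $f$ is dense, so recent solvers retain only a set $\Omega$ of its off-diagonal entries. Wang & Qiu (2025) proved that any $\Omega$ satisfying a connectivity assumption preserves positive definiteness and does not increase the condition number. Their SPLR method retains the largest entries of $T$ and adds a rank-two correction.

These results leave great freedom in the choice of $\Omega$, but their convergence bound is the same for every choice. Two questions therefore remain. First, what is the best contraction that a given number of entries can deliver on a given problem? Second, can a nearly best set be found efficiently? In this paper, we show that the answer to the second question changes as soon as a term of rank one is allowed.

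**Contribution** Our results concern the contraction factor of Definition 3.1.

1. Without a low-rank term, we prove a lower bound for every instance and budget, and we meet it with at most $n+m-2$ extra entries. A polynomial-time algorithm does so to any prescribed accuracy. Unless P = NP, such an algorithm needs $\Omega(n+m)$ extra entries in the worst case.
2. We construct $n\times n$ problems on which $5n$ entries give an almost exact Hessian, while the rule used by SPLR has a factor close to one even at density $1-O(1/n)$ and with the best rank-two correction.
3. Our main result is that, unless P = NP, no polynomial-time rule competes with the best sparse-plus-rank-one approximation. This remains true if the rule may use a factor $n^{1-\delta}$ more entries, any fixed rank, and a polynomially larger contraction factor, all at once.

**Notation** Let $[n]=\{1,\dots,n\}$, $m\ge2$ and $N=n+m-1$. The matrix $\tilde T$ is $T$ without its last column, and $\bar\Omega=[n]\times[m-1]$ is its index set. The signs $\ge$ and $>$ are entrywise, and $\succeq,\succ$ refer to the semidefinite order. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_j$ for the $j$-th largest singular value.

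## 2. Related Work

**Sparse Newton methods for OT** Tang et al. (2024) threshold the Hessian, and Tang & Qiu (2024) control the row and column sums of the discarded entries. The largest-entry rule of Wang & Qiu (2025) is also used in the GPU solver of Qiu (2026), while Pan et al. (2026) develop another sparse Newton solver. To our knowledge, none of these works compares its pattern with the best pattern of the same size. Spectral sparsifiers (Batson et al., 2012) reweight the entries and lie outside the class studied here.

**Edge deletion and the spectral radius** The closest earlier problem to Section 3 is deleting edges to reduce the spectral radius of an adjacency matrix. Van Mieghem et al. (2011) and Tong et al. (2012) score an edge by a product of Perron vector entries. Saha et al. (2015) show that such heuristics can fail, and give a bicriteria algorithm with a logarithmic loss. Bazgan et al. (2018) round a semidefinite relaxation. Our scores have the same product form, but come from the optimum of a relaxation. Our rounding follows the extreme-point and cycle-canceling arguments of Lenstra et al. (1990) and Ageev & Sviridenko (2004).

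**Hardness of low-rank problems** Peeters (1996) and Hardt et al. (2014) relate low-rank completion to graph coloring and constraint satisfaction. The Gram-matrix construction in our Theorem 4.3 adapts this idea. Changing the fewest entries of a matrix to reach rank one is NP-hard (Gillis & Vavasis, 2018), but admits a constant-factor approximation (Bringmann et al., 2017). In those problems the modified entries take arbitrary values. In Hessian sparsification each entry is either kept or dropped, and our reduction for rank one exploits this.

## 3. Optimal Hessian Sparsification

### 3.1. Background

A *scheme* is a set $\Omega\subseteq\bar\Omega$. Let $\tilde T_\Omega$ agree with $\tilde T$ on $\Omega$ and vanish elsewhere, and put

$$H_\Omega=\eta^{-1}\begin{bmatrix}\mathbf{diag}(T\mathbf 1_m)&\tilde T_\Omega\\ \tilde T_\Omega^T&\mathbf{diag}(\tilde T^T\mathbf 1_n)\end{bmatrix}.$$

The true Hessian is $H=H_{\bar\Omega}$. Let $\Omega^*$ consist of the first row and first column of $\bar\Omega$. At density $\rho$, SPLR uses the scheme $\Omega^*(\rho)$, which is the union of $\Omega^*$ with the positions of the $\lfloor\rho n(m-1)\rfloor$ largest entries of $\tilde T$.

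**Definition 3.1** (Contraction factor)**.** For $B\succ0$, let $\mathrm{err}(B)=\|I-H^{1/2}B^{-1}H^{1/2}\|$. For $0\le r<N$, define

$$q_r(\Omega)=\inf\{\mathrm{err}(H_\Omega+R):\ R=R^T,\ \operatorname{rank}R\le r,\ H_\Omega+R\succ0\}.$$

On the quadratic model, $\mathrm{err}(B)$ is the worst-case factor by which the step $x\mapsto x-B^{-1}\nabla f(x)$ reduces the error in the $H$-norm. At the solution, it is the spectral radius of the Jacobian of this map.

These quantities bracket the SPLR matrix. As SPLR converges, its shift tends to zero and its secant pair satisfies $y=Hs+o(\|s\|)$. With zero shift and $y=Hs$, its inverse update reads

$$I-H^{1/2}B^{-1}H^{1/2}=Q\,(I-H^{1/2}H_\Omega^{-1}H^{1/2})\,Q,$$

where $Q$ is the orthogonal projector onto $(H^{1/2}s)^\perp$. Hence $q_2(\Omega)\le\mathrm{err}(B)\le q_0(\Omega)$.

The factors $q_r$ depend only on $T$ and are unchanged when $T$ is multiplied by a positive scalar. Every positive $T$ of total mass one is the optimal plan, with $x^*=0$, for its own marginals and the cost $M_{ij}=-\eta\log T_{ij}$. We therefore specify an instance by a positive matrix $T$, which is rational in all complexity statements.

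Let $S=\mathbf{diag}(I_n,-I_{m-1})$, and set

$$L=\eta SHS,\qquad \Delta_\Omega=\eta S(H_\Omega-H)S,\qquad E_\Omega=L^{-1/2}\Delta_\Omega L^{-1/2}.$$

With the convention $v_{n+m}=0$,

$$v^TLv=\sum_{i\in[n],\,j\in[m]}T_{ij}(v_i-v_{n+j})^2,\qquad v^T\Delta_\Omega v=2\sum_{(i,j)\in\bar\Omega\setminus\Omega}T_{ij}v_iv_{n+j}.\tag{1}$$

**Lemma 3.2.** *For every $\Omega$, the eigenvalues $\mu_1,\dots,\mu_N$ of $E_\Omega$ exceed $-1/2$, and $q_r(\Omega)$ is the $(r+1)$-th largest of the numbers $|\mu_i|/(1+\mu_i)$. Consequently,*

$$\frac{\sigma_{r+1}(E_\Omega)}{1+\sigma_{r+1}(E_\Omega)}\le q_r(\Omega)\le2\sigma_{r+1}(E_\Omega).\tag{2}$$

*Moreover, $q_0(\Omega)=\gamma(\Omega)/(1+\gamma(\Omega))$, where $\gamma(\Omega)=\lambda_{\max}(E_\Omega)$, and enlarging $\Omega$ never increases $q_0$.*

The statements about $q_0$ are instances of the classical theory of regular splittings (Varga, 2000).

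### 3.2. A minimax lower bound

Fix a set $\Omega_0$ of compulsory entries, such as $\emptyset$ or $\Omega^*$. Let $F=\bar\Omega\setminus\Omega_0$, and fix an integer $0\le k<|F|$. For $v\ge0$, give each $(i,j)\in F$ the *score* $T_{ij}v_iv_{n+j}$, and let $\mathrm{tail}_k(v)$ be the sum of all but the $k$ largest scores. Define

$$\Gamma_k=\max_{v\ge0,\ v\ne0}\frac{2\,\mathrm{tail}_k(v)}{v^TLv}.\tag{3}$$

**Theorem 3.3.** *For every positive $T$, the following hold.*

1. *Every $\Omega\supseteq\Omega_0$ with $|\Omega\setminus\Omega_0|\le k$ satisfies $q_0(\Omega)\ge\Gamma_k/(1+\Gamma_k)$.*
2. *The maximizer $v^*$ of (3) is positive and unique up to scaling. There is a scheme $\Omega\supseteq\Omega_0$ with $|\Omega\setminus\Omega_0|\le k+N-1$ and $q_0(\Omega)\le\Gamma_k/(1+\Gamma_k)$. The set $\Omega\setminus\Omega_0$ consists of the entries of highest score under $v^*$, with ties broken suitably.*

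The scores under $v^*$ are the entries of $\tilde T(x+\eta\log v^*)$. Thus selecting the largest entries is nearly optimal, provided that the selection is made at a shifted dual point.

### 3.3. Computing a nearly optimal scheme

For $z\in\mathbb R^F$, let $\Delta(z)$ be obtained from $\Delta_{\Omega_0}$ by multiplying the two copies of each $T_{ij}$ by $1-z_{ij}$. The function $\gamma(z)=\lambda_{\max}(L^{-1/2}\Delta(z)L^{-1/2})$ is convex.

---

**Algorithm 1** Nearly optimal sparsification

**Input:** Plan $T$, compulsory set $\Omega_0$, budget $k$, rational accuracy $\varepsilon\in(0,1)$

1. Find rational $z\in[0,1]^F$ and $g$ with $\sum_ez_e\le k$ and $\gamma(z)<g\le\Gamma_k+\varepsilon$.
2. Compute $v=(gL-\Delta(z))^{-1}\mathbf 1$.
3. Find an optimal vertex $z'$ of $\min\{\sum_ez'_e:\ z'\in[0,1]^F,\ \Delta(z')v\le gLv\}$.

**Output:** $\Omega=\Omega_0\cup\operatorname{supp}z'$

---

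**Theorem 3.4.** *Algorithm 1 can be implemented in time polynomial in the input length. Its output satisfies $|\Omega\setminus\Omega_0|\le k+N-1$ and $q_0(\Omega)\le\Gamma_k/(1+\Gamma_k)+\varepsilon$.*

Since $|\Omega^*|=N-1$, any scheme containing $\Omega^*$ is matched up to $\varepsilon$ with at most twice as many entries. The algorithm serves as a benchmark, as it costs more than a Newton step. Its surplus has the best possible order.

**Theorem 3.5.** *Suppose that P $\ne$ NP, and let $\Omega_0=\emptyset$ or $\Omega_0=\Omega^*$. For some constant $c>0$, no polynomial-time algorithm solves the following problem: given $T$ and $k$ such that adding at most $k$ entries to $\Omega_0$ can achieve $q_0\le1/2$, add at most $k+cN$ entries to achieve $q_0\le1/2+c$.*

### 3.4. The largest-entry rule

Without the rescaling in Theorem 3.3, selecting the largest entries can waste a factor of order $n$, and a low-rank term does not repair the loss.

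**Proposition 3.6.** *Let $r\ge0$, $n\ge4r+6$ and $\theta\in(0,1)$. There is an $n\times n$ instance with uniform marginals on which some $\Omega\supseteq\Omega^*$ with $|\Omega|\le5n$ has $q_0(\Omega)\le\theta$, whereas*

$$q_r(\Omega^*(\rho))\ge1-\theta\quad\text{for all }\ 0\le\rho\le1-\frac{4(r+1)}{n-1}.$$

## 4. The Effect of the Low-Rank Term

### 4.1. Overview

The rounding in Section 3 works because an extra entry never increases $q_0$. This is a Perron–Frobenius property, like the eigenvalue monotonicity of Wang & Qiu (2025). It fails at every positive rank, since keeping an entry can destroy the low-rank structure of the discarded part.

**Proposition 4.1.** *For every $r\ge1$ and $\theta\in(0,1)$, there are an instance with uniform marginals, a scheme $\Omega\supseteq\Omega^*$ and an entry $e$ such that $q_r(\Omega)\le\theta$ and $q_r(\Omega\cup\{e\})\ge1/20$.*

### 4.2. Inapproximability

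Below, $\theta_n$ denotes either $2^{-n}$ or $n^{-C}$ for an arbitrary fixed integer $C\ge1$. In the second case, the instances that we construct satisfy $\|M\|_\infty/\eta=O(\log n)$, where $\|M\|_\infty=\max_{i,j}|M_{ij}|$.

**Theorem 4.2.** *Fix $r\ge1$ and $\delta\in(0,1)$. For $n\times n$ instances with uniform marginals, it is NP-hard to distinguish between the following cases:*

1. *some $\Omega\supseteq\Omega^*$ with $|\Omega|\le6n$ has $q_1(\Omega)\le\theta_n$;*
2. *every $\Omega$ with $|\Omega|\le n^{2-\delta}$ has $q_r(\Omega)\ge n^{-\delta}$.*

By Lemma 3.2, $q_r(\Omega)$ can be evaluated to high accuracy in polynomial time. So, unless P = NP, no polynomial-time rule achieves $q_r\le n^{-\delta}/2$ with $n^{2-\delta}$ entries on all instances of the first kind. The exponent $2$ cannot be improved, because $n(n-1)$ entries give the exact Hessian.

If the rank may grow, the lower bound in the second case can be made a constant.

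**Theorem 4.3.** *Fix $\delta\in(0,1)$. Given an $n\times n$ instance with uniform marginals and a rank $r\le n^\delta$, it is NP-hard to distinguish between the following cases:*

1. *some $\Omega\supseteq\Omega^*$ with $|\Omega|\le6n$ has $q_r(\Omega)\le\theta_n$;*
2. *every $\Omega$ with $|\Omega|\le n^{2-\delta}$ has $q_r(\Omega)\ge1/2000$.*

Both proofs group the points into tightly coupled clusters, so that the discarded entries act as a small matrix indexed by clusters. Mass spread over a whole block is too expensive to keep, whereas mass placed on one entry can be kept or dropped freely. These choices encode a constraint satisfaction problem. For Theorem 4.2, we choose the masses so that any relevant vanishing minor must vanish as a polynomial. Low rank then forces short lists of labels that satisfy the constraints.

## 5. Conclusion

We have studied how far the freedom to choose a sparsification scheme can be exploited. For sparsification alone, formula (3) gives the best contraction factor on each instance, up to $n+m-2$ entries in the budget. Once a rank-one term is allowed, no efficient rule has a comparable guarantee unless P = NP.

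Our bounds concern worst-case single steps without a shift, and they do not determine the iteration count along a particular SPLR trajectory. It also remains open whether, for a fixed positive rank, the optimal factor can be approached within a constant additive error using $O(n+m)$ extra entries.

## References

- Ageev, A. A. and Sviridenko, M. I. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8, 2004.
- Alimonti, P. and Kann, V. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 237, 2000.
- Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.
- Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.
- Bazgan, C., Beaujean, P., and Gourdin, É. Relaxation and matrix randomized rounding for the maximum spectral subgraph problem. *COCOA*, 2018.
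- Bringmann, K., Kolev, P., and Woodruff, D. P. Approximation algorithms for $\ell_0$-low rank approximation. *NeurIPS*, 2017.
- Cuturi, M. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
- Gillis, N. and Vavasis, S. A. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 43, 2018.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Hardt, M., Meka, R., Raghavendra, P., and Weitz, B. Computational limits for matrix completion. *COLT*, 2014.
- Lenstra, J. K., Shmoys, D. B., and Tardos, É. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46, 1990.
- Pan, J., Li, J., Dai, S., and Yan, M. Inexact Bregman sparse Newton method for efficient optimal transport. arXiv:2603.07156, 2026.
- Peeters, R. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 16, 1996.
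- Qiu, Y. cuRegOT: a GPU-accelerated solver for entropic-regularized optimal transport. arXiv:2605.08793, 2026.
- Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.
- Saha, S., Adiga, A., Prakash, B. A., and Vullikanti, A. K. S. Approximation algorithms for reducing the spectral radius to control epidemic spread. arXiv:1501.06614, 2015.
- Tang, X., Shavlovsky, M., Rahmanian, H., Tardini, E., Thekumparampil, K. K., Xiao, T., and Ying, L. Accelerating Sinkhorn algorithm with sparse Newton iterations. *ICLR*, 2024.
- Tang, Z. and Qiu, Y. Safe and sparse Newton method for entropic-regularized optimal transport. *NeurIPS*, 2024.
- Tong, H., Prakash, B. A., Eliassi-Rad, T., Faloutsos, M., and Faloutsos, C. Gelling, and melting, large graphs by edge manipulation. *CIKM*, 2012.
- Tovey, C. A. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8, 1984.
- Van Mieghem, P., et al. Decreasing the spectral radius of a graph by link removals. *Phys. Rev. E*, 84, 2011.
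- Varga, R. S. *Matrix Iterative Analysis*. Springer, 2nd edition, 2000.
- Wang, C. and Qiu, Y. The sparse-plus-low-rank quasi-Newton method for entropic-regularized optimal transport. *ICML*, 2025.

# A. Proofs of Theorems

## A.1. Technical Lemmas

Besides the Perron–Frobenius theorem, we use two standard facts (Varga, 2000). A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. If $G\ge0$, $v>0$ and $Gv\le gv$, then the spectral radius of $G$ is at most $g$. Applying them to $G=L^{-1}\Delta_\Omega$ gives

$$v>0\ \text{ and }\ \Delta_\Omega v\le gLv\quad\Longrightarrow\quad\gamma(\Omega)\le g.\tag{4}$$

*Proof of Lemma 3.2.* The form $v^T(L+2\Delta_\Omega)v$ is obtained from the first sum in (1) by replacing $(v_i-v_{n+j})^2$ with $(v_i+v_{n+j})^2$ at dropped positions. If it vanishes, the terms with $j=m$ force $v_1=\dots=v_n=0$, and the other terms then force $v=0$. Hence $L+2\Delta_\Omega\succ0$, so $\mu_i>-1/2$ and $H_\Omega\succ0$.

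The eigenvalues of $I-H^{1/2}H_\Omega^{-1}H^{1/2}$ are $\mu_i/(1+\mu_i)$. Adding $R$ changes $H_\Omega^{-1}$ by a matrix of rank at most $r$, so the Eckart–Young theorem gives the claimed value as a lower bound. It is attained by choosing $H^{-1/2}RH^{-1/2}$ to cancel the $r$ corresponding eigencomponents of $H^{-1/2}(H_\Omega-H)H^{-1/2}$. Inequality (2) follows from $|\mu|/(1+|\mu|)\le|\mu|/(1+\mu)\le2|\mu|$.

Finally, $(L+\Delta_\Omega)^{-1}\Delta_\Omega$ is nonnegative, so its spectral radius $q_0(\Omega)$ is its largest eigenvalue $\gamma(\Omega)/(1+\gamma(\Omega))$. Likewise, $\gamma(\Omega)$ is the spectral radius of $L^{-1}\Delta_\Omega\ge0$, and this matrix is entrywise nonincreasing in $\Omega$. ∎

A *template* of order $h$ assigns to each pair $s\le t$ in $[h]$ a nonnegative integer *base* and a list of positive integer *increments*. A *realization* is a symmetric matrix $Z$ in which each $Z_{st}$ equals its base plus the sum of some of its increments. An integer $\Lambda\ge1$ *bounds* the template if all row sums of all realizations are at most $\Lambda$. In that case $\|Z\|\le\Lambda$.

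**Lemma A.1** (Embedding)**.** *Take a template of order $h$ bounded by $\Lambda$, an even integer $d\ge\Lambda+10$, and a rational $\theta\in(0,1)$. Put $n=hd+1$. In time polynomial in $n$ and the length of $\theta$, one can construct a positive doubly stochastic $n\times n$ matrix $T$, with entries at least $(\theta/(200n^2))^4$, and assign a distinct position of $\bar\Omega$ to each increment, so that the following hold. Let $Z(\Omega)$ be the realization using exactly those increments whose positions lie outside $\Omega$.*

1. *For each realization $Z$ of rank at most $r$, there is $\Omega\supseteq\Omega^*$ with $Z(\Omega)=Z$, $|\Omega|\le6n$ and $q_r(\Omega)\le\theta$.*
2. *For each $\Omega$, there is a diagonal matrix $D$, each of whose diagonal entries is zero or at least $100$, such that for all $j\le h$,*

$$\sigma_j(E_\Omega)\ge\frac{\sigma_j(Z(\Omega)+D)}{8\Lambda}-\frac{|\Omega|+1}{4d^2}.\tag{5}$$

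*Proof.* **Construction.** Let $\epsilon=(\theta/(200n^2))^2$. Split $[n-1]$ into consecutive intervals $V_1,\dots,V_h$ of length $d$. The *skeleton* consists of the positions $(i,j)$ with $i,j$ in the same interval and $|i-j|\le1$.

Define a matrix $K$ on $[n-1]^2$, starting from zero. For $s\le t$, the block $V_s\times V_t$ has at least $d^2-5d\ge d^2/2+\Lambda$ positions outside the skeleton and outside $\Omega^*$. Place each increment of $(s,t)$ on its own such position, and spread the base evenly over $d^2/2$ others. If $s=t$, halve these values. Finally, add a *background* value $\epsilon$ at every position of $[n-1]^2$ outside the skeleton. Then $\sum_{i,j}K_{ij}\le h\Lambda+1\le n$.

For distinct $i,j<n$, let $T_{ij}=1/8$ on the skeleton and $T_{ij}=\epsilon K_{ij}$ elsewhere. For $i<n$, let

$$T_{in}=\epsilon\Big(\frac1d+\sum_lK_{li}\Big),\qquad T_{ni}=\epsilon\Big(\frac1d+\sum_lK_{il}\Big).$$

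For every $i\in[n]$, row $i$ and column $i$ have the same off-diagonal sum, which is at most $1/2$. Choose $T_{ii}\ge1/2$ to make both sums one.

Let $P\in\mathbb R^{N\times h}$ have as its $s$-th column the indicator of $V_s\cup(n+V_s)$. The entry $(P^T\Delta_\Omega P)_{st}$ is the dropped mass in $V_s\times V_t$ plus the dropped mass in $V_t\times V_s$. Therefore

$$P^T\Delta_\Omega P=\epsilon\,(Z(\Omega)+D+\Phi).\tag{6}$$

Here $D$ accounts for dropped skeleton entries. It is diagonal, and its nonzero entries are at least $1/(4\epsilon)\ge100$. The matrix $\Phi$ accounts for dropped background, which contributes norm at most $2n^2\epsilon$, and for kept base positions, each of which contributes norm at most $2\Lambda/d^2$. Thus $\|\Phi\|\le2\Lambda(|\Omega|+1)/d^2$.

**Part 2.** For each $s$, we have $\sum_{i\in V_s}\sum_l(K_{il}+K_{li})\le\Lambda+1$. Substitute $v=Pc$ in (1). The skeleton contributes nothing, and $(c_s-c_t)^2\le2c_s^2+2c_t^2$, so

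$$(Pc)^TL(Pc)\le\epsilon\,[\,2(\Lambda+1)+(2+\Lambda+1)\,]\,\|c\|^2\le8\Lambda\epsilon\|c\|^2.$$

Since $P^T\Delta_\Omega P=(L^{1/2}P)^TE_\Omega(L^{1/2}P)$, we obtain $\sigma_j(P^T\Delta_\Omega P)\le8\Lambda\epsilon\,\sigma_j(E_\Omega)$. Together with (6), this proves (5).

**Part 1.** Let $\Omega$ consist of $\Omega^*$, the skeleton, and the positions of the increments not used by $Z$. Then $|\Omega|\le2n+3n+h\Lambda\le6n$. In (6) we have $D=0$ and $\|\Phi\|\le2n^2\epsilon$. Also,

$$\mathbf 1^T\Delta_\Omega\mathbf 1\le2\epsilon\Big(2\sum_{i,j}K_{ij}+h\Big)\le6n\epsilon.$$

Take $v$ with $v^TLv=1$. Put $c_s=v_{\min V_s}$ and $u=v-Pc$. Each coordinate in $V_s\cup(n+V_s)$ is joined to $\min V_s$ by a path of at most $d$ skeleton entries, each of weight at least $1/8$. The remaining coordinate satisfies $T_{nn}v_n^2\le1$. By Cauchy–Schwarz, $\|u\|_\infty^2\le8n$. The bound $T_{in}\ge\epsilon/d$ gives $\|c\|^2\le n/\epsilon$. Hence

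$$|v^T\Delta_\Omega v-\epsilon c^TZc|\le6n\epsilon\,(2\|c\|_\infty\|u\|_\infty+\|u\|_\infty^2)+2n^2\epsilon^2\|c\|^2\le100n^2\sqrt\epsilon.$$

As $c$ is linear in $v$, the form $\epsilon c^TZc$ has rank at most $r$. It follows that $\sigma_{r+1}(E_\Omega)\le100n^2\sqrt\epsilon=\theta/2$, and (2) completes the proof. ∎

Since $n\le2hd$, the last term of (5) satisfies

$$\frac{|\Omega|+1}{4d^2}\le2h^2n^{-\delta}\qquad\text{whenever }|\Omega|\le n^{2-\delta}.\tag{7}$$

## A.2. Proof of Theorem 3.3

If $|\Omega\setminus\Omega_0|\le k$ and $v\ge0$, then (1) gives $v^T\Delta_\Omega v\ge2\,\mathrm{tail}_k(v)$. Hence $\gamma(\Omega)\ge\Gamma_k$, which proves part 1.

Let $z^*$ minimize $\gamma(z)$ over $\mathcal X=\{z\in[0,1]^F:\sum_ez_e=k\}$, and write $g=\gamma(z^*)$. For every $u\ge0$,

$$2\,\mathrm{tail}_k(u)\le u^T\Delta(z^*)u\le g\,u^TLu.\tag{8}$$

Thus $g\ge\Gamma_k>0$. The matrix $gL-\Delta(z^*)$ is positive semidefinite, singular and irreducible, and its off-diagonal entries are nonpositive. By Perron–Frobenius, its kernel is spanned by a vector $v>0$, which we normalize by $v^TLv=1$.

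The eigenvalue $g$ is therefore simple. So $\gamma$ is differentiable at $z^*$, with $\partial\gamma/\partial z_e=-2w_e$, where $w_e$ is the score of $e$ under $v$. By first-order optimality, $z^*$ maximizes $\sum_ew_ez_e$ over $\mathcal X$. Consequently,

$$g=v^T\Delta(z^*)v=2\,\mathrm{tail}_k(v)\le\Gamma_k.$$

Hence $g=\Gamma_k$, and $v$ maximizes (3). Any other maximizer gives equality in (8), so it lies in the same kernel. This proves uniqueness.

It remains to round $z^*$. All its fractional coordinates have the same score, since otherwise an exchange would increase $\sum_ew_ez_e$. View them as edges of a bipartite graph on $[N]$. If they contain a cycle, alternately increase and decrease the coordinates along it by a common amount until one becomes integral. This preserves $\sum_ez_e$ and $\sum_ew_ez_e$. It also preserves

$$v_l\,(\Delta(z)v)_l=\sum_{e\ni l}(1-z_e)w_e\qquad\text{for every }l\in[N].$$

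Repeating the operation gives $z\in\mathcal X$ whose fractional coordinates form a forest, and for which $\Delta(z)v=gLv$.

Let $\Omega=\Omega_0\cup\operatorname{supp}z$. Then $|\Omega\setminus\Omega_0|\le k+N-1$ and $\Delta_\Omega v\le\Delta(z)v=gLv$. By (4), $\gamma(\Omega)\le\Gamma_k$. Since $z$ still maximizes $\sum_ew_ez_e$, no entry outside its support has a higher score than an entry inside. ∎

## A.3. Proof of Theorem 3.4

By the preceding proof, the minimum of $\gamma$ over $\{z\in[0,1]^F:\sum_ez_e\le k\}$ is $\Gamma_k$. The function $\gamma$ is convex, has a Lipschitz constant of polynomial bit length, and can be evaluated to any precision in polynomial time. The ellipsoid method therefore performs step 1 in polynomial time (Grötschel et al., 1988, Chapter 4). Steps 2 and 3 are a rational linear system and a linear program.

The matrix $gL-\Delta(z)$ is positive definite with nonpositive off-diagonal entries, so $v>0$. As $\Delta(z)v=gLv-\mathbf 1$, the point $z$ is feasible in step 3, and thus $\sum_ez'_e\le k$.

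The program has $N$ constraints besides the box constraints, so its vertex $z'$ has at most $N$ fractional coordinates. If it has any, at most $k-1$ coordinates equal one. In either case, $|\operatorname{supp}z'|\le k+N-1$. Finally, $\Delta_\Omega v\le\Delta(z')v\le gLv$, so (4) gives $\gamma(\Omega)\le\Gamma_k+\varepsilon$. The claim follows because $t\mapsto t/(1+t)$ is increasing and 1-Lipschitz on $[0,\infty)$. ∎

## A.4. Proof of Theorem 3.5

For some $c_0>0$, minimum vertex cover in cubic graphs is NP-hard to approximate within $1+c_0$ (Alimonti & Kann, 2000). Let $A$ be the adjacency matrix of a cubic graph on $h$ vertices. Its minimum cover size $\nu$ is at least $h/2$.

Take $n=h$, $m=h+1$, and

$$\tilde T=200I+A+\frac{\mathbf 1\mathbf 1^T}{10h}.$$

All row and column sums of $\tilde T$ equal $203.1$. Choose the positive last column of $T$ so that each row sums to $400.5^2/203.1$. For $g>0$, the Schur complement of $gL-\Delta_\Omega$ shows that

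$$\gamma(\Omega)\le g\iff\|\tilde T+g^{-1}(\tilde T-\tilde T_\Omega)\|\le400.5.\tag{9}$$

Let $U=\{i:(i,i)\in\Omega\}$, and suppose first that $U$ is a vertex cover. For $g=1$, the matrix in (9) is nonnegative and entrywise at most $G+\mathbf 1\mathbf 1^T/(5h)$. Here $G$ is $2A$ plus a diagonal matrix with entries $200$ on $U$ and $400$ elsewhere. If a unit vector $u$ has parts of norm $t_1$ outside $U$ and $t_2$ on $U$, then

$$u^TGu\le400t_1^2+12t_1t_2+206t_2^2\le400.2\,t_1^2+386\,t_2^2\le400.2.$$

The norm in (9) is thus at most $400.4$, and $q_0(\Omega)\le1/2$.

If $U$ misses an edge, the corresponding $2\times2$ submatrix in (9) has norm at least $201+200/g$. This exceeds $400.5$ at $g=1.002$. Hence $\gamma(\Omega)>1.002$ and $q_0(\Omega)>0.5004$.

Suppose that the stated algorithm exists for $c=\min\{0.0004,c_0/5\}$. Run it within its time bound for every $k\le h$, and retain the smallest cover $U$ obtained. The run with $k=\nu$ gives a cover of size at most $\nu+2ch+1\le(1+4c)\nu+1$, where the last unit accounts for $(1,1)\in\Omega^*$. For large $h$, this is at most $(1+c_0)\nu$, a contradiction. ∎

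## A.5. Proof of Proposition 3.6

Let $\epsilon=\theta/(12n^2)$. Group the indices $2,\dots,2r+3$ into $r+1$ pairs, and call the other indices in $[n]$ *ordinary*. Define a symmetric $T$ by setting, for $i<j$,

$$T_{ij}=\begin{cases}1/(4n),&j=n\text{ and }i\text{ is ordinary},\\ \epsilon,&j<n\text{ and both are ordinary},\\ \epsilon^2,&\{i,j\}\text{ is a pair},\\ \epsilon^3,&j=n\text{ and }i\text{ belongs to a pair},\\ \epsilon^4,&\text{otherwise}.\end{cases}$$

Choose $T_{ii}\ge3/4$ to make $T$ doubly stochastic.

Let $\Omega$ contain $\Omega^*$, the diagonal, row $n$, and the entries within pairs. Then $|\Omega|\le5n$. Every dropped entry has $i,j<n$ and satisfies $T_{ij}\le4n\epsilon\min\{T_{in},T_{jn}\}$. Therefore

$$v^T\Delta_\Omega v\le4n^2\epsilon\sum_{i<n}T_{in}(v_i^2+v_{n+i}^2)\le12n^2\epsilon\sum_{i<n}\big[T_{in}v_i^2+T_{ii}(v_i-v_{n+i})^2\big]\le\theta\,v^TLv.$$

This gives $q_0(\Omega)\le\theta$.

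For the stated densities, at least $(n-2r-2)(n-2r-3)\ge\rho n(n-1)$ entries of $\tilde T$ exceed $\epsilon^2$. Thus $\Omega^*(\rho)$ drops both off-diagonal entries of every pair. Let $v$ equal $c_s$ on the four coordinates of the $s$-th pair and vanish elsewhere. By (1),

$$v^T\Delta_{\Omega^*(\rho)}v\ge(4\epsilon^2-8r\epsilon^4)\|c\|^2\ge3\epsilon^2\|c\|^2,\qquad v^TLv\le8n\epsilon^3\|c\|^2.$$

By the Courant–Fischer theorem, $E_{\Omega^*(\rho)}$ has $r+1$ eigenvalues that are at least $3/(8n\epsilon)$. Now (2) gives $q_r\ge1-8n\epsilon/3\ge1-\theta$. ∎

## A.6. Proof of Proposition 4.1

We may assume that $\theta$ is rational. Take the template of order $r+1$ whose bases form the identity and whose only increment is a $1$ at $(1,2)$. It is bounded by $\Lambda=2$. Using the increment gives rank $r$, so Lemma A.1 provides $\Omega$ with $q_r(\Omega)\le\theta$.

Let $e$ be the position of the increment. Then $Z(\Omega\cup\{e\})=I$, and (5) gives

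$$\sigma_{r+1}(E_{\Omega\cup\{e\}})\ge\frac1{16}-\frac{6n+2}{4d^2}.$$

This is at least $1/19$ for large $d$, and (2) yields the claim. ∎

## A.7. Proof of Theorem 4.2

A *Label Cover* instance is a bipartite graph with sides $U,W$ and a nonempty relation $\mathcal R_{st}\subseteq\Sigma\times\Sigma$ for each edge $st$. A labeling of the vertices satisfies an edge if its pair of labels lies in the relation. We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998):

> For every $\kappa>0$, there is a fixed finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a fraction $\kappa$.

Take $\kappa=r^{-2}$ and fix an order on $\Sigma$. Replace the graph by $2r+1$ disjoint copies, and number its $h$ vertices with $U$ first. For pairs $s\le t$ that are not edges, put $\mathcal R_{st}=\Sigma\times\Sigma$.

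**Step 1: generic integers.** Let $\mathcal C$ be the finite set of integer $\Sigma\times\Sigma$ matrices whose entries have absolute value at most $|\Sigma|^2$. Give each vertex $s$ a vector $\xi_s$ of indeterminates indexed by $\Sigma$. Let $\mathcal P$ be the set of all nonzero polynomials of the form

$$\det\big(\xi_s^TC_{st}\xi_t\big)_{s\in I,\,t\in J},\qquad I\subseteq U,\quad J\subseteq W,\quad|I|=|J|\le r+1,\quad C_{st}\in\mathcal C.\tag{10}$$

There are $O(h^{2r+2})$ of them. Each has a bounded number of monomials and degree at most one in every indeterminate.

Assign values to the indeterminates one at a time. At each step, a polynomial that is still nonzero becomes identically zero for at most one value. We can therefore choose a value in $[\,|\mathcal P|+1\,]$ that keeps all of them nonzero. In polynomial time, this produces positive integer vectors $p_s$ with entries $h^{O(1)}$ and the following property:

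> If a determinant of the form (10) vanishes at $\xi=p$, then it vanishes identically.

**Step 2: the template.** For $s\le t$, consider the products $p_{s,\ell}\,p_{t,\ell'}$ with $(\ell,\ell')\in\mathcal R_{st}$. Let the base be the smallest product, and let the increments be the positive differences between the other products and the base. This template is bounded by some $\Lambda=h^{O(1)}$.

If a labeling $\ell$ satisfies every edge, then $Z_{st}=p_{s,\ell(s)}\,p_{t,\ell(t)}$ is a realization of rank one.

In an arbitrary realization, each entry is a combination of allowed products with integer coefficients summing to one. For $s\in U$ and $t\in W$, we may thus fix a representation

$$Z_{st}=p_s^TC_{st}\,p_t,\qquad C_{st}\in\mathcal C,\quad C_{st}\ne0,\quad\operatorname{supp}C_{st}\subseteq\mathcal R_{st}.$$

**Step 3: decoding a realization of low rank.** Suppose that the submatrix $Z_{UW}$ has rank at most $r$. Its entries are positive, so its rank is at least one. Choose a nonsingular submatrix $Z_{IJ}$ of $Z_{UW}$ of maximum order.

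For $s\in U\setminus I$ and $t\in W\setminus J$, the minor with rows $I\cup\{s\}$ and columns $J\cup\{t\}$ vanishes. By Step 1, it vanishes as a polynomial. Substitute $p$ for the indeterminates belonging to $I\cup J$, and leave $\xi_s$ and $\xi_t$ free. The Schur complement formula gives $\xi_s^TC_{st}\xi_t=\xi_s^TX_sZ_{IJ}^{-1}Y_t^T\xi_t$ identically, that is,

$$C_{st}=X_sZ_{IJ}^{-1}Y_t^T,\qquad X_s=[\,C_{sj}\,p_j\,]_{j\in J},\qquad Y_t=[\,C_{it}^T\,p_i\,]_{i\in I}.\tag{11}$$

The matrix $X_s$ does not depend on $t$, the matrix $Y_t$ does not depend on $s$, and each has at most $r$ columns.

The *leading position* of a nonzero vector is the index of its first nonzero coordinate. Let $\mathcal L_s\subseteq\Sigma$ be the set of leading positions of the nonzero vectors in the range of $X_s$. Define $\mathcal L_t$ from $Y_t$ in the same way. Vectors with distinct leading positions are linearly independent, so each list has at most $r$ elements.

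Let $\ell$ index the first nonzero row of $C_{st}$, and let $\ell'$ be the leading position of that row. Then $\ell$ is the leading position of column $\ell'$. By (11), $\ell\in\mathcal L_s$ and $\ell'\in\mathcal L_t$. Since $(C_{st})_{\ell\ell'}\ne0$, we also have $(\ell,\ell')\in\mathcal R_{st}$.

One of the $2r+1$ copies avoids $I\cup J$. Label its vertices independently and uniformly from their lists, which are nonempty by (11). Each edge is satisfied with probability at least $r^{-2}$. So some labeling of the original instance satisfies a fraction at least $\kappa$ of its edges.

**Step 4: the gap.** Apply Lemma A.1 with $\theta=\theta_n$ and an even $d=h^{O(1)}$ large enough that

$$d\ge\Lambda+10,\qquad n^\delta\ge32h^2\Lambda^{r+1},\qquad6n\le n^{2-\delta}.$$

If the Label Cover instance is satisfiable, Step 2 and part 1 of the lemma give case 1.

In the other case, Step 3 shows that $Z_{UW}$ has a nonsingular submatrix of order $r+1$ for every realization $Z$. This submatrix has a nonzero integer determinant and norm at most $\Lambda$, so its smallest singular value is at least $\Lambda^{-r}$. It contains no diagonal entry of $Z$. Hence $\sigma_{r+1}(Z+D)\ge\Lambda^{-r}$ for every diagonal $D$. By (5) and (7), every $\Omega$ with $|\Omega|\le n^{2-\delta}$ satisfies

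$$\sigma_{r+1}(E_\Omega)\ge\frac1{8\Lambda^{r+1}}-2h^2n^{-\delta}\ge2n^{-\delta}.$$

As $2n^{-\delta}\le1$, inequality (2) gives $q_r(\Omega)\ge n^{-\delta}$, which is case 2.

The plan $T/n$ has uniform marginals. When $\theta_n=n^{-C}$, its entries are at least $n^{-O(1)}$, so $\|M\|_\infty/\eta=O(\log n)$. ∎

## A.8. Proof of Theorem 4.3

Satisfiability is NP-hard for formulas with at most three literals per clause and at most three occurrences per variable (Tovey, 1984). After eliminating pure literals, each literal occurs in at most two clauses.

Let $r$ be twice the number of variables. Call the variables and clauses *items*. A variable *owns* its two literals, and a clause owns the literals that it contains. Consider the template with realizations

$$Z=\begin{bmatrix}I_r&X\\X^T&Y\end{bmatrix},$$

where the first block is indexed by literals and the second by items. The entries are specified as follows:

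- $X_{\ell s}\in\{0,1\}$ if $s$ owns $\ell$, and $X_{\ell s}=0$ otherwise;
- $Y_{ss}=1$;
- for $s\ne t$, $Y_{st}\in\{0,1\}$ if $s,t$ are clauses sharing a literal, and $Y_{st}=0$ otherwise.

The template is bounded by $\Lambda=7$. All row and column sums of $X$ are at most three, so $\|X\|\le3$.

Suppose that the formula is satisfiable. Let each variable select its false literal and each clause select one true literal, and let $X$ record these selections. Then $Y=X^TX$ is allowed, and $Z$ has rank $r$.

Now suppose that the formula is unsatisfiable. Take any realization and any $D=\mathbf{diag}(D_1,D_2)$ as in Lemma A.1. The Schur complement of the first block of $Z+D$ is

$$\Psi=Y+D_2-X^T(I+D_1)^{-1}X.$$

We claim that $\|\Psi\|\ge1/2$. Let $X'$ be $X$ with the rows on which $D_1$ is nonzero set to zero. The entries of $X^T(I+D_1)^{-1}X-X'^TX'$ lie in $[0,0.03]$. If $\|\Psi\|<1/2$, the diagonal of $\Psi$ shows that every column of $X'$ is nonzero. Its variable–clause entries show that no literal is selected in $X'$ by both a variable and a clause. For each variable, declare one of its selected literals false. Every literal selected by a clause is then true, which contradicts unsatisfiability.

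Next, $\mathbf{diag}(I+D_1,\Psi)=G^T(Z+D)G$, where

$$G=\begin{bmatrix}I&-(I+D_1)^{-1}X\\0&I\end{bmatrix},\qquad\|G\|\le4.$$

The block diagonal matrix has $r+1$ singular values that are at least $1/2$. Hence $\sigma_{r+1}(Z+D)\ge1/32$.

Let $h$ be the order of the template. Apply Lemma A.1 with $\theta=\theta_n$ and an even $d=h^{O(1)}$, $d\ge18$, such that $n^\delta\ge10^5h^2$ and $6n\le n^{2-\delta}$. Then $r\le h\le n^\delta$, and a satisfiable formula gives case 1. For an unsatisfiable formula, (5) and (7) give

$$\sigma_{r+1}(E_\Omega)\ge\frac1{1792}-\frac2{10^5}>\frac1{1999}$$

whenever $|\Omega|\le n^{2-\delta}$. By (2), $q_r(\Omega)\ge1/2000$. ∎
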